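\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm,enumerate}

\title{Best Chebyshev Approximation by Tree Metrics:\\ Boundary Constraints and a Polynomial-Time Barrier at $5/3$\\ under the Randomized Exponential Time Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\maketitle

\begin{abstract}
We study the best Chebyshev approximation of an $n\times n$ distance matrix by a tree metric, which is a tropical approximation problem with an unknown diagonal scaling. Under the randomized Exponential Time Hypothesis, we prove that no fixed approximation ratio below $5/3$ is attainable in polynomial time, or even in time $n^{O((\log n)^{c})}$ with $c<1/7$. The published lower bound, obtained under $\mathrm{P}\ne\mathrm{NP}$, is $9/8$. To explain the form of the result, we also show that every fixed ratio above $3/2$ is attained in time $n^{O(\log n)}$ by enumerating boundary constraints on the scaling. Under the same hypothesis, approximation within a ratio strictly between $3/2$ and $5/3$ is therefore neither polynomial nor NP-hard.
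\\

\textbf{Key-Words:} tropical optimization, Chebyshev approximation, boundary constraint, tree metric, hardness of approximation.
\\

\textbf{MSC (2020):} 68Q17, 15A80, 41A50, 68W25, 05C05
\end{abstract}

\section{Introduction}

Best Chebyshev approximation by the vectors of a tropical linear span has a direct solution: one takes the greatest vector of the span below the data, and shifts it by half of the residual. Krivulin and Zimmermann \cite{KZ} showed that this approach still gives closed formulas under boundary constraints. It is natural to ask how much of it survives when the span is known only up to a diagonal scaling.

The classical instance of this question is the numerical taxonomy problem, in which measured distances are to be fitted by a tree metric. Ultrametrics form a tropical span, and tree metrics are diagonally scaled ultrametrics. Agarwala, Bafna, Farach, Paterson and Thorup \cite{ABFPT} gave a polynomial algorithm whose error is at most $3$ times the minimum, and proved that a ratio below $9/8$ is NP-hard. We know of no published improvement of either bound.

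Our main result, Theorem~\ref{T-main}, excludes polynomial algorithms for every ratio below $5/3$, under the randomized Exponential Time Hypothesis. Under the same hypothesis, no proof of NP-hardness can reach this far, because ratios above $3/2$ are attainable in quasi-polynomial time. Thus the problem has different approximation thresholds for polynomial and quasi-polynomial time. Between $3/2$ and $5/3$, the difficulty lies in finding narrow boundary constraints on the scaling. Once these are given, repeated use of the direct solution completes the work in polynomial time.

The proof brings to tree fitting a phenomenon known from the clique versus independent set problem in communication complexity \cite{Yannakakis,Goos,BBGJK}: there are families of short, pairwise contradictory conditions that cannot all be refuted by fixing a few variables to zero. We use such a family to enforce many consistency checks between distant parts of a tree, while every single distance stays in a short interval known in advance.

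Section~\ref{S-NPR} collects notation and auxiliary results, and Section~\ref{S-OP} states the problems and reviews earlier work. The lower bound is proved in Section~\ref{S-UP}. Section~\ref{S-CP} treats boundary constraints, and Section~\ref{S-A} draws the consequences.

\section{Notation and Preliminary Results}
\label{S-NPR}

The underlying semifield is $\mathbb{R}_{\max,+}$. Since the proofs involve counting, we write formulas in ordinary arithmetic, except in \eqref{P-KZ}. Inequalities between vectors or matrices, and the addition of a scalar to them, are entry-wise. Logarithms are binary, and $\widetilde{O}(x)$ stands for $x(\log x)^{O(1)}$.

\subsection{Tree Metrics}

A \emph{distance matrix} is a symmetric matrix $\bm{D}=(d_{ij})$ of order $n$ with nonnegative rational entries and zero diagonal. Consider a finite tree whose edges are line segments, and place the labels $1,\ldots,n$ at points of the tree, not necessarily distinct. The matrix $\bm{T}=(t_{ij})$ of distances between the labels is a \emph{tree metric}. By \cite{Buneman}, a symmetric matrix with zero diagonal is a tree metric if and only if all indices, distinct or not, satisfy
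\begin{equation}
t_{ij}+t_{kl}\leq\max(t_{ik}+t_{jl},\,t_{il}+t_{jk}).
\label{I-4pc}
\end{equation}

The \emph{branches} at a point $z$ are the components of the tree with $z$ removed.

\begin{lemma}
\label{L-tree}
Every tree has the following properties.
\begin{enumerate}[(a)]
\item
If the path from $x$ to $x'$ meets the path from $y$ to $y'$, then $t_{xy}+t_{x'y'}\leq t_{xx'}+t_{yy'}$.
\item
Any $2Q$ labels can be divided into $Q$ pairs whose connecting paths have a common point.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), apply the triangle inequality through a common point of the paths. For (b), take a centroid $z$, at which each branch contains at most $Q$ of the labels. List the labels so that those of each branch are consecutive, and pair the $i$th label with the $(i+Q)$th. No pair lies in one branch, and so all the paths contain $z$.
\end{proof}

\subsection{Satisfiability and Sunflowers}

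The \emph{randomized Exponential Time Hypothesis} (rETH) states that no randomized algorithm with error probability at most $1/3$ decides the satisfiability of 3-CNF formulas with $m$ clauses in time $2^{o(m)}$. By the sparsification lemma \cite{IPZ}, this follows from the usual formulation in terms of the number of variables.

We use three published results.

\emph{The quasi-linear PCP theorem} \cite{BS,Dinur}. There is a constant $\epsilon_{0}>0$ and a polynomial-time transformation of 3-CNF formulas with $m$ clauses into 3-CNF formulas with $\widetilde{O}(m)$ clauses that has two properties. Satisfiable formulas remain satisfiable. Unsatisfiable formulas become \emph{strongly unsatisfiable}, which means that every assignment violates at least an $\epsilon_{0}$ fraction of the clauses.

\emph{The parallel repetition theorem} \cite{Raz}, applied to the clause--variable game. Given a strongly unsatisfiable formula, choose a uniform $K$-tuple $R$ of clauses, and form a $K$-tuple $V$ by choosing a uniform variable in each of them. Let $v(V)$ be any assignment to $V$ that depends only on $V$. Let $w(R)$ be any assignment that satisfies the clauses of $R$ and depends only on $R$. Then $w(R)$ extends $v(V)$ with probability at most $2^{-\kappa K}$, where $\kappa>0$ is an absolute constant.

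\emph{The sunflower lemma} \cite{ER}, stated for tuples. Among more than $k!\,p^{k}$ distinct tuples with the same set of at most $k$ indices, there are $p$ tuples that, at each index, are either all equal or pairwise different.

\subsection{A Family of Templates}

A \emph{template} $C$ on a set $I$ consists of disjoint subsets $C^{0},C^{1}\subset I$ and a \emph{pointer} $o(C)\in I\setminus(C^{0}\cup C^{1})$. We put $C^{+}=C^{1}\cup\{o(C)\}$, and call $C^{0}\cup C^{+}$ the \emph{support} of $C$. Templates $B$ and $C$ are \emph{contradictory} if $B^{0}\cap C^{1}$ or $B^{1}\cap C^{0}$ is nonempty.

The next lemma adapts the construction of unambiguous DNFs by Balodis, Ben-David, G\"o\"os, Jain and Kothari \cite{BBGJK}, including its use of the cheat sheets of \cite{ABK}. We give a proof of the form that we need.

\begin{lemma}
\label{L-templates}
Let $r\geq4$ be a power of two, and $\tau=r^{2}/2$. In time $2^{\widetilde{O}(r^{2})}$, one can construct a set $I$ with $|I|=O(r^{2}\log r)$ and a family of templates on $I$ with supports of size at most $k$, where $r\leq k=O(r\log^{2}r)$, such that
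\begin{enumerate}[(a)]
\item
templates with different pointers are contradictory;
\item
every set that meets $C^{+}$ for all templates $C$ has at least $\tau$ elements.
\end{enumerate}
The number of templates is $2^{O(k\log k)}$.
\end{lemma}
\begin{proof}
Put $h=\log\tau$. There are sets $N_{1},\ldots,N_{\tau}\subset\{1,\ldots,r\}$ of size at most $h+2$ such that every set $S$ of size $r/2$ is disjoint from fewer than $r$ of them. Indeed, if each $N_{p}$ consists of $h+2$ independent uniform samples, the probability of failure is at most $2^{r}\tau^{r}2^{-(h+2)r}<1$. We find such sets by exhaustive search.

Take symbols $a_{1},\ldots,a_{\tau}$ and an $r\times r$ array of symbols $b_{ij}$, and consider partial assignments of two types.
\begin{itemize}
\item
Type $0$: choose $p$, and set $a_{p}=1$ and $b_{ij}=0$ for all $i\in N_{p}$ and all $j$.
\item
Type $1$: choose a set $S$ of $r/2$ rows, set one symbol in each of these rows to $1$, and set $a_{p}=0$ whenever $N_{p}\cap S=\emptyset$.
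\end{itemize}

Each assignment involves at most $(h+2)r+1$ symbols. Assignments of different types disagree: in the array if $N_{p}$ meets $S$, and at $a_{p}$ otherwise. A set of fewer than $\tau$ symbols misses some $a_{p}$ and contains fewer than $r/2$ full rows. Hence, for each type, there is an assignment whose ones avoid this set.

Let $I$ consist of $h$ disjoint copies of the symbols and of $\tau$ further symbols $o_{c}$, where $c\in\{0,1\}^{h}$. To form a template, choose a partial assignment in each copy. Let $C^{0}$ and $C^{1}$ collect their zeros and ones, and put $o(C)=o_{c}$, where $c$ lists their types. We may take $k=h((h+2)r+1)+1$.

Templates with different pointers use different types in some copy, which gives (a). A set of fewer than $\tau$ elements misses some $o_{c}$. In each copy, we choose an assignment of the type prescribed by $c$ whose ones avoid the set. This gives (b).
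\end{proof}

\section{Optimization Problems}
\label{S-OP}

In tropical notation, the approximation problem examined in \cite{KZ} is
\begin{equation}
\begin{aligned}
&\text{minimize}&&\bm{q}^{-}\bm{A}\bm{x}\oplus(\bm{A}\bm{x})^{-}\bm{p},\\
&\text{subject to}&&\bm{x}\geq\bm{g}.
\end{aligned}
\label{P-KZ}
\end{equation}
Its minimum is attained at a scalar multiple of $(\bm{q}^{-}\bm{A})^{-}$, the greatest solution of $\bm{A}\bm{x}\leq\bm{q}$.

We call a real symmetric matrix $\bm{U}$ \emph{ultrametric} if $u_{ij}\leq\max(u_{il},u_{lj})$ for all indices, distinct or not. These matrices are closed under entry-wise maximum and the addition of scalars. The same method therefore solves the problem of best Chebyshev approximation by ultrametrics. The solution goes back to \cite{FKW,CF}, and its tropical interpretation to \cite{Ardila}.

Put $\rho(\bm{D},\bm{T})=\max_{i\ne j}|d_{ij}-t_{ij}|$. Our subject is the problem
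\begin{equation}
\begin{aligned}
&\text{minimize}&&\rho(\bm{D},\bm{T}),\\
&\text{subject to}&&\text{$\bm{T}$ is a tree metric}.
\end{aligned}
\label{P-tree}
\end{equation}
We denote its minimum by $\mu(\bm{D})$. An algorithm has \emph{ratio} $\theta$ if it returns a tree metric with $\rho(\bm{D},\bm{T})\leq\theta\mu(\bm{D})$. A randomized algorithm must do so with probability at least $2/3$.

For a point $z$ of a tree, let $\bm{y}^{z}$ be the vector of distances from $z$ to the labels. With $\bm{y}=\bm{y}^{z}$, condition \eqref{I-4pc} shows that
\begin{equation}
t_{ij}=y_{i}+u_{ij}+y_{j}
\label{E-scaling}
\end{equation}
for an ultrametric $\bm{U}$. In tropical terms, $\bm{T}$ is a diagonal scaling of $\bm{U}$. Conversely, if $\bm{U}$ is ultrametric and $u_{ii}+2y_{i}\geq0$ for all $i$, then the off-diagonal entries in \eqref{E-scaling} form a tree metric. Indeed, $\bm{U}$ remains ultrametric when $u_{ii}$ is lowered to $-2y_{i}$, ultrametric matrices satisfy \eqref{I-4pc}, and scaling preserves \eqref{I-4pc}.

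The algorithm of \cite{ABFPT} takes a row of $\bm{D}$ as $\bm{y}$ and solves the remaining ultrametric problem, at the cost of a factor $3$. Later work on other norms and on data streams relies on the same reduction \cite{CDKPT,CDKP}. The geometry of the optimal solutions is studied in \cite{BL}. Below, we first examine \eqref{P-tree} as it stands, and then with boundary constraints on $\bm{y}$.

\section{The Unconstrained Problem}
\label{S-UP}

The main result is as follows.

\begin{theorem}
\label{T-main}
Assume rETH, and fix $1\leq\theta<5/3$ and $0\leq c<1/7$. No deterministic or randomized algorithm for problem \eqref{P-tree} has ratio $\theta$ and running time $n^{O((\log n)^{c})}$. This holds even when $\bm{D}$ is a metric with integer entries bounded by a constant that depends only on $\theta$.
\end{theorem}

The theorem rests on the following reduction.

\begin{lemma}
\label{L-reduction}
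Fix $\gamma>0$ such that $1/\gamma$ is an integer. There is a randomized procedure that, given a 3-CNF formula $F$ with at most $m$ variables and at most $m$ clauses, runs in time $2^{\widetilde{O}(m^{7/8})}$ and returns a distance matrix $\bm{D}$ with off-diagonal entries in $\gamma\mathbb{Z}\cap[11,21]$, such that
\begin{enumerate}[(a)]
\item
if $F$ is satisfiable, then $\mu(\bm{D})\leq3$;
\item
if $F$ is strongly unsatisfiable, then $\mu(\bm{D})\geq5-\gamma/2$ with probability $1-o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{T-main}]
Choose $\gamma$ so that $3\theta<5-\gamma/2$. Given a formula, apply the PCP theorem, then Lemma~\ref{L-reduction}, and then the supposed algorithm, repeated a constant number of times. Accept if a tree metric with error at most $3\theta$ is found. This decides satisfiability with bounded error in time $2^{\widetilde{O}(m^{7(1+c)/8})}$. Since $7(1+c)/8<1$, we have a contradiction with rETH. Entries in $[11,21]$ satisfy the triangle inequality, and division by $\gamma$ makes them integers.
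\end{proof}

The rest of the section proves the lemma. The labels are the vertices of a graph, in which adjacent vertices get small distances and certain \emph{far} pairs get large ones. As in the quartet compatibility problem \cite{Steel}, this forces certain paths to be disjoint in any tree with a small error. The paths through a central point of such a tree then describe strategies in the repeated clause--variable game. The use of a subexponential reduction to obtain a quasi-polynomial lower bound follows a known pattern; see, for example, \cite{AIM}.

The difficult requirement is (a). The matrix must be written down without knowing the satisfying assignment, so each distance in the intended tree must be known to within an interval of length $6$. However, two vertices that meet at the centre for one assignment may both move to depth $4$ for another. The templates ensure that they then move into the same branch.

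\subsection{Construction of the Matrix}

We assume throughout that $m$ is large. Let $r$ be the least power of two with $r\geq m^{1/8}$, and take $\tau$, $I$, $k$ and the templates from Lemma~\ref{L-templates}. Put
\begin{equation}
Q=2^{4k^{2}},
\qquad
s=Q^{3},
\qquad
K=\lceil(14k^{3}\tau+1)/\kappa\rceil.
\label{E-parameters}
\end{equation}

\paragraph{Encoding.}
Identify $I$ with a subset of a prime field $\mathbb{F}$ of size at most $2|I|$. Divide the variables into $\lceil m/\tau\rceil$ blocks of size $\tau$, adding unused variables if necessary. Read an assignment to block $b$ as the coefficients of a polynomial $P_{b}$ over $\mathbb{F}$ of degree less than $\tau$. Let $\Sigma=\mathbb{F}^{\lceil m/\tau\rceil}$. For a full assignment $\sigma$ and $i\in I$, put
$$
\sigma[i]=(P_{b}(i))_{b}\in\Sigma.
$$

\paragraph{Questions and answers.}
We consider three rounds.
\begin{enumerate}
\item
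The question is a $K$-tuple $V$ of variables that occur in $F$. An answer is an assignment $v$ to these variables.
\item
The question is a $K$-tuple $R$ of clauses that contain the respective variables of $V$. An answer is an assignment $w$ to all blocks that contain a variable of $R$. It must extend $v$ and satisfy the clauses of $R$.
\item
The question is a template $C$. An answer is a tuple $\alpha=(\alpha_{i})$ of elements of $\Sigma$, indexed by the support of $C$. For each block $b$ assigned by $w$, component $b$ of $\alpha_{i}$ must be the value $P_{b}(i)$ given by $w$.
\end{enumerate}

We discard a first answer if some second question after it has no answer. If a first question loses all its answers, then $F$ is unsatisfiable. In that case we return the matrix of a quadrilateral with sides $11$ and diagonals $21$, which has $\mu\geq5$ by \eqref{I-4pc}. Otherwise, every question has an answer. We fix a linear order on all possible answers of each round.

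\paragraph{Networks.}
We build graphs that have a source and a sink. Parallel composition identifies all the sources and all the sinks. Series composition identifies the sink of each part with the source of the next.

A \emph{connector} is a parallel composition with one part for each clause of $F$. This part is a series composition of paths with $4/\gamma$ edges each, one path for every satisfying assignment to the variables of the clause.

A \emph{segment} is a path whose vertices have the consecutive \emph{positions} $\lambda=-3,-3+\gamma,\ldots,3$. The position of an edge is the smaller position of its ends. A \emph{gadget} is a series composition of a connector, a segment and another connector.

A \emph{network} is the nested composition
$$
\mathop{\mathrm{parallel}}_{V}\
\mathop{\mathrm{series}}_{v}\
\mathop{\mathrm{parallel}}_{R}\
\mathop{\mathrm{series}}_{w}\
\mathop{\mathrm{parallel}}_{C}\
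\mathop{\mathrm{series}}_{\alpha}\
(\text{gadget}),
$$
where the series compositions follow the fixed orders.

Take $2Q$ vertices, called \emph{hubs}. For each pair of hubs $j<j'$, attach a new copy of the network with source $j$ and sink $j'$. Two networks are \emph{disjoint} if they have no common hub. The vertices of the resulting graph are the labels of $\bm{D}$. A gadget is identified by its network and its data $(V,v,R,w,C,\alpha)$, and its source and sink count among its vertices. The number $n$ of vertices satisfies
\begin{equation}
\log n
=
O(k^{2}+K\log m+K\tau+k\log|\Sigma|)
=
\widetilde{O}(r^{7})
=
\widetilde{O}(m^{7/8}).
\label{E-size}
\end{equation}

\paragraph{Conflicts.}
For each $i\in I$, choose two tables on $\Sigma\times\Sigma$. The table $f_{i}$ is symmetric, has $f_{i}(a,a)=0$, and holds a uniform bit for each unordered pair $a\ne b$. The table $\chi_{i}$ holds a uniform hub for each ordered pair. All these choices are independent.

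Consider two gadgets in disjoint networks with the same $R$ and $C$,
$$
e=(V,v,R,w,C,\alpha),
\qquad
e'=(V',v',R,w',C,\alpha'),
\qquad
\alpha\ne\alpha'.
$$
Let $\operatorname{side}(e|e')$ be the source of the network of $e$ if $(v,w,\alpha)$ lexicographically precedes $(w'|_{V},w',\alpha')$, and the sink of that network otherwise. Define $\operatorname{side}(e'|e)$ symmetrically. With $o=o(C)$, we say that $e$ and $e'$ \emph{conflict} if
\begin{gather}
f_{i}(\alpha_{i},\alpha'_{i})=0\quad(i\in C^{0}),
\qquad
f_{i}(\alpha_{i},\alpha'_{i})=1\quad(i\in C^{1}),
\label{E-pattern}
\\
\chi_{o}(\alpha_{o},\alpha'_{o})=\operatorname{side}(e|e'),
\qquad
\chi_{o}(\alpha'_{o},\alpha_{o})=\operatorname{side}(e'|e).
\label{E-sides}
\end{gather}
No other pairs of gadgets conflict.

Two arbitrary gadgets are \emph{compatible} if their tuples $\alpha$ agree on all common indices.

\paragraph{Distances.}
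A pair of vertices is \emph{far} in either of two cases:
\begin{enumerate}[(F1)]
\item
the vertices have the same position in the segments of two conflicting gadgets;
\item
the vertices lie on two connector paths in disjoint networks, and the assignments of these paths give different values to some variable.
\end{enumerate}
Far vertices are not adjacent, since they lie in disjoint networks and no two hubs are adjacent.

A segment vertex $x$ with $|\lambda|<1$ is \emph{inner}, and has $\xi_{x}=1-|\lambda|$. Every other vertex has $\xi_{x}=0$. For $x\ne y$, we put $d_{xy}=L_{xy}+17$, where $L_{xy}$ is given by the first applicable line of
\begin{equation}
L_{xy}
=
\begin{cases}
\gamma-6,&\text{if $x$ and $y$ are adjacent};\\
4,&\text{if $x$ and $y$ are far};\\
0,&\text{if $x$ and $y$ belong to one gadget};\\
0,&\text{if $x$ and $y$ are inner vertices of compatible gadgets};\\
\xi_{x}+\xi_{y},&\text{otherwise}.
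\end{cases}
\label{E-L}
\end{equation}
The entries lie in the required set, and \eqref{E-size} gives the bound on the running time.

\subsection{Satisfiable Formulas}

\begin{proof}[Proof of Lemma~\ref{L-reduction}(a)]
Let $\sigma$ satisfy $F$. We place the vertices in a tree so that
\begin{equation}
L_{xy}\leq t_{xy}\leq L_{xy}+6
\label{I-range}
\end{equation}
for all $x\ne y$. Moving each label to the end of a new pendant edge of length $7$ then gives an error of at most $3$.

The tree has a centre, joined by an edge of length $1$ to a point $p_{j}$ for each hub $j$. At each $p_{j}$ we attach \emph{rays} of length $3$, one named $0$ and one for each gadget. The \emph{depth} of a point is its distance from the centre. We write $(j,e,d)$ for the point of depth $d$ on the way from the centre through $p_{j}$ along ray $e$, and say that it lies \emph{at hub} $j$.

Call an answer \emph{true} if it is a restriction of $\sigma$ or, in the third round, has $\alpha_{i}=\sigma[i]$ for all its indices. True answers are never discarded. A gadget is \emph{selected} if its three answers are true. It is \emph{displaced} if it conflicts with a selected gadget. Conflicting gadgets have the same template and different tuples, so no gadget is both selected and displaced.

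Consider the network with hubs $j<j'$. In each series composition reached by true answers, assign all parts before the true one to $j$, and all parts after it to $j'$. Each selected gadget then has its source assigned to $j$ and its sink to $j'$. Every other gadget has both ends assigned to the same hub.

Let the source and sink of a gadget $e$ be assigned to $j_{1}$ and $j_{2}$. Place them at $(j_{1},0,3)$ and $(j_{2},0,3)$. Place the segment vertex of position $\lambda$ at $(j_{1},e,d)$ if $\lambda\leq0$, and at $(j_{2},e,d)$ if $\lambda\geq0$, where
$$
d
=
\begin{cases}
|\lambda|,&\text{if $e$ is selected};\\
\max(|\lambda|,4-|\lambda|),&\text{if $e$ is displaced};\\
\max(|\lambda|,2),&\text{otherwise}.
\end{cases}
$$
The two rules agree at $\lambda=0$.

The ends of each connector now have depth $3$ on two rays at the same hub. For each clause, let the path that agrees with $\sigma$ run from one end to the other in steps of length $\gamma$. Place all earlier paths of this clause at the first end, and all later paths at the second.

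Every vertex $x$ has depth at most $3+\xi_{x}$, and every vertex that is not inner has depth at least $1$. The essential property of the placement is that
\begin{equation}
\text{compatible displaced gadgets lie at the same hub.}
\label{E-samehub}
\end{equation}

To verify it, let $e=(V,v,R,w,C,\alpha)$ conflict with a selected gadget $e'$. Then $(w'|_{V},w',\alpha')$ is the triple of true answers to $V,R,C$, so $e$ lies at the hub $\operatorname{side}(e|e')$. By \eqref{E-sides}, this hub is $\chi_{o}(\alpha_{o},\sigma[o])$, where $o=o(C)$. By \eqref{E-pattern}, the bit $f_{i}(\alpha_{i},\sigma[i])$ is $0$ on $C^{0}$ and $1$ on $C^{1}$. The templates of two compatible displaced gadgets are therefore not contradictory, and have the same pointer $o$ by Lemma~\ref{L-templates}(a). Compatibility gives the same $\alpha_{o}$, and hence the same hub.

We now check \eqref{I-range} for the five lines of \eqref{E-L}.
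\begin{enumerate}
\item
Adjacent vertices are at distance at most $\gamma$.
\item
Far vertices lie at different hubs, so their distance is the sum of their depths, which is at most $8$. In case (F1), either one gadget is selected and the other is displaced, or both depths are at least $2$. In case (F2), one of the paths disagrees with $\sigma$ and has depth $3$, and the other has depth at least $1$. The sum is always at least $4$.
\item
A selected gadget lies within distance $3$ of the centre. Any other gadget lies within distance $3$ of some $p_{j}$. Thus $t_{xy}\leq6$.
\item
If both gadgets are displaced, then by \eqref{E-samehub} they lie within distance $3$ of the same $p_{j}$. Otherwise, one of the vertices has depth at most $2$ and the other at most $4$. Again $t_{xy}\leq6$.
\item
The bound on depths gives $t_{xy}\leq6+\xi_{x}+\xi_{y}$. For the lower bound, note that every vertex $y$ is at distance at least $\xi_{y}$ from every $p_{j}$.

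Suppose that one of the vertices, say $x$, is inner in a gadget $e$ that is not selected. Then $x$ lies on a ray $e$ at distance at least $1$ from its point $p_{j}$. As $y$ does not belong to $e$, the path from $x$ to $y$ contains $p_{j}$, and $t_{xy}\geq1+\xi_{y}\geq\xi_{x}+\xi_{y}$.

Otherwise, at most one of the vertices is inner, because selected gadgets are compatible. If $x$ is inner, then its depth is $1-\xi_{x}$ and the depth of $y$ is at least $1$, so $t_{xy}\geq\xi_{x}$. If neither is inner, then $L_{xy}=0$.
\qedhere
\end{enumerate}
\end{proof}

\subsection{Unsatisfiable Formulas}

We first record two properties of the random tables.

\begin{lemma}
\label{L-random}
With probability $1-o(1)$, both of the following statements hold.
\begin{enumerate}[(a)]
\item
Let $Y\subset I$ and $|Y|\leq k$. Among any $8^{k}$ tuples in $\Sigma^{Y}$ that are pairwise different at every index, there are two, $\alpha$ and $\alpha'$, with $f_{i}(\alpha_{i},\alpha'_{i})=0$ for all $i\in Y$.
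\item
Take any $s$ gadgets in one network and any $s$ gadgets in a disjoint network, all with the same $R$ and $C$. Let $Y$ be a subset of the support of $C$ that contains $C^{+}$, and suppose that the $2s$ tuples are pairwise different at every index in $Y$. Then some gadget of the first group and some gadget of the second satisfy \eqref{E-sides}, and satisfy \eqref{E-pattern} at the indices in $Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
In both statements, different pairs involve different table entries, and so succeed independently.

In (a), put $p=8^{k}$. A given choice of tuples fails with probability at most $\exp(-2^{-k}p(p-1)/2)$. There are at most $(|I|+1)^{k}|\Sigma|^{kp}=\exp(p\,m^{O(1)})$ choices.

In (b), the sides do not depend on the tables, and a pair succeeds with probability at least $2^{-k}(2Q)^{-2}$. A given choice fails with probability at most
$$
\exp(-s^{2}2^{-k}(2Q)^{-2})=\exp(-sQ2^{-k-2}).
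$$
There are at most $2^{k}n^{2s}=\exp(s\,m^{O(1)})$ choices.

Since $k\geq m^{1/8}$, both $2^{-k}p$ and $2^{-k}Q$ grow faster than any power of $m$. The union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L-reduction}(b)]
Let $F$ be strongly unsatisfiable, and let the tables be as in Lemma~\ref{L-random}. Suppose that some tree metric has error less than $5-\gamma/2$. Adjacent vertices have $d_{xy}=11+\gamma$, and far vertices have $d_{xy}=21$. Consequently, in this tree,
\begin{equation}
\text{every far pair is more distant than every adjacent pair.}
\label{E-order}
\end{equation}
We derive a contradiction from \eqref{E-order} in four steps.

\emph{Step 1: a common point.}
Lemma~\ref{L-tree}(b) gives a point $z$ and $Q$ pairwise disjoint networks such that $z$ lies on the tree path between the two hubs of each. Mark an edge of the graph if the tree path between its ends contains $z$. By Lemma~\ref{L-tree}(a) and \eqref{E-order},
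\begin{equation}
\text{no marked edges $xx'$ and $yy'$ have both $\{x,y\}$ and $\{x',y'\}$ far.}
\label{E-marked}
\end{equation}

Call a part of a network \emph{blocked} if every path in it from its source to its sink contains a marked edge. Each of the $Q$ networks is blocked. All parts of a blocked parallel composition are blocked, and so is at least one part of a blocked series composition.

\emph{Step 2: the connectors.}
Suppose that two of the $Q$ networks contain blocked connectors. Each of the two connectors supplies, for every clause, a satisfying assignment whose path has a marked edge. By (F2) and \eqref{E-marked}, every assignment from the first connector agrees with every assignment from the second on their common variables. Each variable thus receives a single value throughout, and $F$ is satisfiable, which is false.

We can therefore keep $Q-1$ networks with no blocked connector. In each of them, we descend through blocked parts to choose answers
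$$
v(V),
\qquad
w(V,R),
\qquad
\alpha(V,R,C)
$$
to all questions. The corresponding gadgets, which we call \emph{chosen}, are blocked, so each has a marked edge in its segment. Fix one such edge, and call its position the position of the gadget.

\emph{Step 3: many different answers.}
A \emph{fan over} $R$ is a set of $(k+1)s$ chosen gadgets of one network, with second question $R$, the same template $C$ and the same position, whose tuples satisfy the following condition. They are all equal on a set $J\subset C^{0}$, and pairwise different at every other index of the support. Their common restriction to $J$ is the \emph{kernel} of the fan.

We claim that each of the $Q-1$ networks has a fan over at least half of all $R$. Fix a network and a question $R$ over which it has no fan. For each $C$, take a maximal set of chosen gadgets with questions $R,C$ whose tuples are pairwise different at every index of $C^{+}$. The size of this set is at most
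$$
(6/\gamma)\,k!\,((k+1)s)^{k}\leq2^{13k^{3}}.
$$
Indeed, there are $6/\gamma$ positions, and in a larger set the sunflower lemma would produce a fan among the gadgets of the most frequent position.

Let $W$ collect the pairs $(i,\alpha_{i})$, $i\in C^{+}$, from all these sets, for all $C$. Since there are $2^{O(k\log k)}$ templates, we have $|W|\leq2^{14k^{3}}$.

Now take any $V$ that can precede $R$. By maximality, each $C$ has an index $i\in C^{+}$ with $(i,\alpha_{i}(V,R,C))\in W$. By Lemma~\ref{L-templates}(b), at least $\tau$ different indices arise in this way. The corresponding $\tau$ pairs from $W$ give the values, at $\tau$ different points, of every polynomial $P_{b}$ defined by $w(V,R)$. They therefore determine $w(V,R)$. Hence, as $V$ varies, $w(V,R)$ takes at most $|W|^{\tau}\leq2^{14k^{3}\tau}$ values.

Let $\beta$ be the fraction of questions $R$ without a fan. For each such $R$, let $w(R)$ be the most probable value of $w(V,R)$. For the other $R$, let it be any value of $w(V,R)$. Then $w(R)$ extends $v(V)$ with probability at least $\beta2^{-14k^{3}\tau}$. By parallel repetition this probability is at most $2^{-\kappa K}$, and \eqref{E-parameters} gives $\beta\leq1/2$, as claimed.

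\emph{Step 4: a conflict.}
By averaging, there is a question $R$ over which at least $(Q-1)/2$ networks have a fan. Take one fan in each. There are $2^{O(k\log k)}$ possibilities for the template $C$, the set $J$ and the position. As $Q=2^{4k^{2}}$, more than $k!\,8^{k^{2}}$ of the fans share all three.

Two of these fans have kernels $\alpha,\alpha'\in\Sigma^{J}$ with
\begin{equation}
f_{i}(\alpha_{i},\alpha'_{i})=0,
\qquad
i\in J.
\label{E-kernel}
\end{equation}
If two kernels coincide, this follows from $f_{i}(a,a)=0$. Otherwise, the sunflower lemma gives $8^{k}$ kernels that are all equal or pairwise different at each index. We then apply Lemma~\ref{L-random}(a) to the indices where they differ.

Let $Y$ be the support of $C$ without $J$, and take $s$ gadgets of the first fan. They use at most $ks$ pairs $(i,\alpha_{i})$ with $i\in Y$, and each such pair occurs in at most one gadget of the second fan. We can thus take $s$ gadgets of the second fan that use none of these pairs.

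By Lemma~\ref{L-random}(b) and \eqref{E-kernel}, one of the former gadgets conflicts with one of the latter. Their segments have marked edges at the same position. By (F1), the corresponding ends of these edges are far, which contradicts \eqref{E-marked}.
\end{proof}

\section{Constrained Problems}
\label{S-CP}

This section is independent of the previous one. It supplies the upper bound that shows why the time in Theorem~\ref{T-main} is only quasi-polynomial.

\subsection{Given Boundary Constraints}

We first show that boundary constraints of width $\omega$ on the scaling allow an additional error close to $\omega/2$.

\begin{lemma}
\label{L-box}
Let $\bm{g}$, $\varepsilon$ and $\omega\geq3\delta>0$ be given. Suppose that some tree with $\rho(\bm{D},\bm{T})\leq\varepsilon$ has a point $z$ such that $\bm{g}\leq\bm{y}^{z}\leq\bm{g}+\omega$. Then a tree metric with error at most $\varepsilon+(\omega+\delta)/2$ can be found in time polynomial in the input length and $\omega/\delta$.
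\end{lemma}
\begin{proof}
As in the direct solution of \eqref{P-KZ}, let $\bm{U}(\bm{y})$ be the greatest ultrametric matrix with $u_{ij}\leq d_{ij}+\varepsilon-y_{i}-y_{j}$ for $i\ne j$. Its entry $u_{ij}$ is the minimum, over all paths from $i$ to $j$ in the complete graph, of the largest of these bounds on the path, and $u_{ii}=\min_{j\ne i}u_{ij}$. Put $a_{ij}=y_{i}+u_{ij}(\bm{y})+y_{j}$.

Start with $\bm{y}=\bm{g}$. Increase $y_{i}$ by $\delta$, and recompute, whenever
$$
a_{ij}<d_{ij}-\varepsilon-\omega-\delta
\quad\text{for some $j\ne i$},
\qquad\text{or}\qquad
a_{ii}<-(\omega+\delta)/2.
$$

We verify that the differences $\eta_{i}=y_{i}^{z}-y_{i}$ stay in $[0,\omega]$. While they do, the ultrametric matrix $(t_{ij}-y_{i}^{z}-y_{j}^{z})$ is at most $\bm{U}(\bm{y})$, and so $a_{ij}\geq t_{ij}-\eta_{i}-\eta_{j}$. The first condition then gives $\eta_{i}+\eta_{j}>\omega+\delta$, and the second gives $\eta_{i}>(\omega+\delta)/4$. In both cases $\eta_{i}>\delta$, as required.

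The process thus stops after at most $n\omega/\delta$ steps. The numbers $a_{ij}+(\omega+\delta)/2$ are then nonnegative on the diagonal. By the remark after \eqref{E-scaling}, their off-diagonal part is a tree metric. Its error is at most $\varepsilon+(\omega+\delta)/2$.
\end{proof}

\subsection{Enumeration of Boundary Constraints}

The next proof uses the degree argument from the protocol of Yannakakis \cite{Yannakakis} for separating cliques from independent sets. Here and below, factors polynomial in the length of the entries are omitted from running times.

\begin{lemma}
\label{L-list}
Fix a rational $\delta\in(0,1/3]$. Given $\bm{D}$, one can compute in time $n^{O(\log n)}$ a list of vectors with the following property. For every tree with $\rho(\bm{D},\bm{T})\leq1$, there are a point $z$ and a listed vector $\bm{g}$ such that $\bm{g}\leq\bm{y}^{z}\leq\bm{g}+1+2\delta$.
\end{lemma}
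\begin{proof}
We may assume that every node $z$ is the median of three labels $a,b,c$, not necessarily distinct. For $\bm{y}=\bm{y}^{z}$, we have $y_{a}=(t_{ab}+t_{ac}-t_{bc})/2$, a similar formula for $y_{b}$, and $y_{i}=\max(t_{ia}-y_{a},t_{ib}-y_{b})$. Replacing $\bm{T}$ by $\bm{D}$ changes the last value by at most $5/2$. Thus $\bm{D}$ and $a,b,c$ determine a nonnegative vector $\bm{g}$ with $\bm{g}\leq\bm{y}\leq\bm{g}+5$.

We describe a process that knows the tree and increases $\bm{g}$ while keeping $\bm{g}\leq\bm{y}$. It maintains a set $W$, initially of all labels, that contains
$$
X=\{i:y_{i}>g_{i}+1+\delta\}.
$$
Each label starts with weight $1$. To \emph{raise} $i$ is to add $\delta$ to $g_{i}$ and halve its weight. Call $i$ \emph{low} if $y_{i}\leq g_{i}+\delta$. Any label that is not low may be raised.

Join distinct $i,j\in W$ if $d_{ij}-g_{i}-g_{j}>1+2\delta$. Two low labels are never joined, whereas two labels of $X$ in different branches at $z$ always are. A label of $W$ is \emph{heavy} if its neighbours carry at least a third of the weight of $W$. While $X$ meets two branches, we take one of three steps.
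\begin{enumerate}
\item
If some heavy label is low, name it and raise all its neighbours.
\item
If there are heavy labels and none is low, raise the first of them.
\item
If no label is heavy, name two labels of $X$ in different branches, and replace $W$ by the union of their neighbourhoods. This union contains $X$.
\end{enumerate}

No label is raised more than $5/\delta$ times. Hence there are $O(n)$ steps of the second kind, and the weight of $W$ is at least $2^{-5/\delta}$ while the process runs. Each other step multiplies this weight by at most $5/6$, so there are $O(\log n)$ of them.

The final vector $\bm{g}^{z}$ can be recovered from $\bm{D}$ and $O(\log^{2}n)$ bits. These record $a,b,c$, the total number of steps, and the times, kinds and named labels of the steps of the first and third kinds. We list the results of all such records.

If the final set $X$ is empty for some node, we are done. Otherwise it lies in a single branch at each node, since a label at $z$ itself has $y_{i}=0$ and is not in $X$. Let each node point to its neighbour in that branch. In a finite tree, some two adjacent nodes $z,z'$ point to each other.

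Let $\ell$ be their distance, take $\ell'\in\delta\mathbb{Z}\cap[\ell,\ell+\delta]$, and put
$$
\bm{g}=\max(\bm{g}^{z},\bm{g}^{z'}-\ell').
$$
Then $\bm{g}\leq\bm{y}^{z}$. A label on the side of $z$ has $y_{i}^{z}\leq g_{i}^{z}+1+\delta$. A label on the side of $z'$ has
$$
y_{i}^{z}=y_{i}^{z'}-\ell\leq g_{i}^{z'}-\ell'+1+2\delta.
$$
Finally, $\ell=|y_{1}^{z}-y_{1}^{z'}|$ is within $5$ of $|g_{1}^{z}-g_{1}^{z'}|$. It therefore suffices to add $O(1/\delta)$ such vectors for each pair already listed.
\end{proof}

\begin{theorem}
\label{T-upper}
For every fixed $\theta>3/2$, problem \eqref{P-tree} has a deterministic algorithm with ratio $\theta$ and running time $n^{O(\log n)}$.
\end{theorem}
\begin{proof}
Scale $\bm{D}$ to an integer matrix. If it satisfies \eqref{I-4pc}, return it. Otherwise, one of these inequalities is violated by at least $1$, and so $1/4\leq\mu(\bm{D})\leq\max d_{ij}$. A geometric progression of polynomial length thus contains a value $\varepsilon$ with $\mu(\bm{D})\leq\varepsilon\leq(1+\delta)\mu(\bm{D})$.

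For each value in the progression, apply Lemma~\ref{L-list} to $\bm{D}/\varepsilon$. For each listed vector, run the process of Lemma~\ref{L-box} with error bound $1$ and $\omega=1+2\delta$, abandoning runs that exceed $n\omega/\delta$ steps. The best result has ratio at most $3(1+\delta)^{2}/2$, which is below $\theta$ for small $\delta$.
\end{proof}

\section{Applications}
\label{S-A}

The two theorems together determine the type of complexity on a whole interval of ratios.

\begin{corollary}
Assume rETH, and fix $3/2<\theta<5/3$. Approximation of problem \eqref{P-tree} with ratio $\theta$ is possible in time $n^{O(\log n)}$, and impossible in time $n^{O((\log n)^{c})}$ for any $c<1/7$. In particular, it is neither solvable in polynomial time nor NP-hard.
\end{corollary}
\begin{proof}
The time bounds are Theorems~\ref{T-upper} and~\ref{T-main}. NP-hardness would give a quasi-polynomial algorithm for satisfiability, contrary to rETH.
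\end{proof}

The lower bound also shows that narrow boundary constraints are hard to find. If $\varepsilon\geq\mu(\bm{D})$, then any row of $\bm{D}$ gives valid constraints of width $2\varepsilon$. By Lemma~\ref{L-list}, any fixed multiple of $\varepsilon$ greater than $\varepsilon$ is reached in quasi-polynomial time.

\begin{corollary}
Assume rETH, and fix a rational $\omega\in(0,4/3)$. No polynomial-time algorithm, given $\bm{D}$ and a positive $\varepsilon\geq\mu(\bm{D})$, always lists a vector $\bm{g}$ such that $\bm{g}\leq\bm{y}^{z}\leq\bm{g}+\omega\varepsilon$ for some point $z$ of some tree with error at most $\varepsilon$.
\end{corollary}
\begin{proof}
If used in place of Lemma~\ref{L-list} in the proof of Theorem~\ref{T-upper}, such an algorithm would give, in polynomial time, any ratio above $1+\omega/2$. Since $1+\omega/2<5/3$, this contradicts Theorem~\ref{T-main}.
\end{proof}

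Theorem~\ref{T-main} also holds for best Chebyshev approximation by the tropical Grassmannian of lines \cite{SS}, where \eqref{I-4pc} is required only for distinct indices. Indeed, every tree metric is a point of the Grassmannian. Conversely, every such point becomes a tree metric when a large constant is added to its off-diagonal entries. This operation preserves \eqref{E-order}, which is all that the proof of Lemma~\ref{L-reduction}(b) uses.

Two questions are not settled here. We do not show that the ratio $5/3$ can be approached in polynomial time. We also leave a gap between the exponents $1/7$ and $1$ of $\log n$ in the lower and upper bounds on the running time.

\end{document}
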